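\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\KL}{{\rm KL}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title{Distinguishing log-concave measures via random sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be an isotropic, log-concave random vector in $\R^d$, and let $X^\circ$ be the rotation invariant vector whose length is distributed as $|X|$. We show that for every $\eps>0$, the total variation distance between the Gram matrices of $N$ independent copies of $X$ and of $X^\circ$ is at most $C(\eps)N/d^{1/2-\eps}$, and at most $C(\eps)N/d^{1-\eps}$ if $X$ is symmetric. Neither of the exponents $1/2$ and $1$ can be improved. No smoothness or uniform convexity is assumed.

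In particular, $d^{1-\eps}$ random points in a symmetric, isotropic convex body of unknown orientation reveal asymptotically nothing beyond their lengths. In that range, this answers the rotation invariant form of a question of V.~Milman. It also shows that the linear sample size in Mendelson's approximation of $L_p$ unit balls is optimal, up to a factor $d^{o(1)}$, for the rotations of each symmetric, isotropic, log-concave measure whose $L_p$ ball is bounded away from Euclidean balls.
\end{abstract}

\section{Introduction}
Let $X$ be a random vector in $\R^d$ with law $\mu$. It is \emph{isotropic} if it is centred and its covariance is the identity, \emph{log-concave} if it has a log-concave density, and \emph{symmetric} if $-X$ has the same law as $X$. The basic example is a uniform point in a suitably positioned convex body.

Much of the geometry of such a measure is described by the unit balls
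$$
B(L_p(\mu))=\{v\in\R^d : \E|\inr{X,v}|^p\leq 1\}.
$$
Gu\'edon and Rudelson \cite{GR} approximated them using about $d^{p/2}\log d$ independent copies $X_1,\dots,X_N$ of $X$. Mendelson showed that a linear number of points is enough.

\begin{Theorem}[\cite{Men}] \label{thm:men}
For $p\geq2$, $0<\eta<1$ and $A\geq1$ there are $\vartheta,c,C>0$ with the following property. Let $X$ be isotropic and absolutely continuous, with $\|\inr{X,v}\|_{L_{4p}}\leq A\|\inr{X,v}\|_{L_p}$ for all $v$. Let $\Psi(v)$ be obtained from $\frac1N\sum_{i\leq N}|\inr{X_i,v}|^p$ by omitting the $\vartheta N$ largest terms. If $N\geq Cd$, then with probability at least $1-2e^{-cN}$,
$$
(1-\eta)\E|\inr{X,v}|^p\leq\Psi(v)\leq(1+\eta)\E|\inr{X,v}|^p \quad\text{for all } v\in\R^d.
$$
\end{Theorem}

One reason for approximating these balls is a question of V.~Milman, recorded in \cite[Question 4.1]{BM}: how many random points are needed to tell two isotropic, log-concave measures apart?

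The answer depends on what is known about the coordinates. In a known basis, a single point distinguishes the isotropic cube from the isotropic Euclidean ball: one looks at its largest coordinate. However, the isotropic position is determined only up to an orthogonal map, so a question about shapes should leave the orientation unknown. The information in the sample is then its Gram matrix
$$
\Gamma_N(X)=(\inr{X_i,X_j})_{i,j\leq N}.
$$
Indeed, if $U$ is an independent Haar orthogonal map, each of $\Gamma_N(X)$ and $(UX_i)_{i\leq N}$ can be simulated from the other without knowing $\mu$.

The diagonal of $\Gamma_N(X)$ is simply a sample from a distribution on the line. To isolate the rest, let $X^\circ=|X|\Theta$, where $\Theta$ is uniform on $S^{d-1}$ and independent of $X$.

\begin{Question} \label{qu:main}
How large must $N$ be for $\Gamma_N(X)$ to be distinguishable from $\Gamma_N(X^\circ)$?
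\end{Question}

The $L_p$ balls of $X^\circ$ are Euclidean, so by Theorem \ref{thm:men}, $O(d)$ points suffice if an $L_p$ ball of $X$ is bounded away from Euclidean balls. That leaves open the possibility that some other statistic detects the shape much earlier.

The closest earlier results that we know of concern Wishart matrices. When $X$ is gaussian, the off-diagonal entries of $\Gamma_N(X)$ are close in total variation to independent gaussian variables if $N\ll d^{1/3}$, and that range is sharp \cite{BDER,JL}. Bubeck and Ganguly \cite{BG} extended this, up to logarithmic factors, to vectors with independent, identically distributed, log-concave coordinates. Beyond $d^{1/3}$ points the inner products are visibly dependent, and a comparison with independent variables cannot answer Question \ref{qu:main}.

Our main result is that the dependence does not reveal the shape until much later.

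\begin{Theorem} \label{thm:main}
For every $\eps>0$ there is a constant $C(\eps)$ such that for all $d$ and $N$, and every isotropic, log-concave random vector $X$ in $\R^d$,
$$
\TV(\Gamma_N(X),\Gamma_N(X^\circ))\leq C(\eps)\frac{N}{d^{1/2-\eps}}.
$$
If $X$ is also symmetric, then
$$
\TV(\Gamma_N(X),\Gamma_N(X^\circ))\leq C(\eps)\frac{N}{d^{1-\eps}}.
$$
\end{Theorem}

Both exponents are optimal. To formulate this, say that $B(L_p(\mu))$ is \emph{$\delta$-far from Euclidean} if
$$
\max_{|v|=1}\E|\inr{X,v}|^p\geq(1+\delta)\min_{|v|=1}\E|\inr{X,v}|^p.
$$
For example, this holds for the isotropic cube with $p=4$, $\delta=1/3$ and any $d\geq2$.

\begin{Theorem} \label{thm:sharp}
We have $\TV(\Gamma_N(X),\Gamma_N(X^\circ))\geq1/2$ in each of the following cases.
\begin{description}
\item{$(a)$} The coordinates of $X$ are independent, centred, standard exponential variables, $d\geq C$ and $N\geq C\sqrt d$, where $C$ is an absolute constant.
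\item{$(b)$} $X$ is isotropic and log-concave, $B(L_p(\mu))$ is $\delta$-far from Euclidean for some $p\geq2$ and $0<\delta<1$, and $N\geq C(p,\delta)d$.
\end{description}
\end{Theorem}

Below these thresholds, the rotation invariant form of Milman's question becomes one-dimensional.

\begin{Corollary} \label{cor:two}
If $X$ and $Y$ are symmetric, isotropic and log-concave in $\R^d$, then
$$
0\leq\TV(\Gamma_N(X),\Gamma_N(Y))-\TV\big((|X_i|)_{i\leq N},(|Y_i|)_{i\leq N}\big)\leq C(\eps)\frac N{d^{1-\eps}}.
$$
Moreover, the joint law of the angles between $X_1,\dots,X_N$ is within $C(\eps)N/d^{1-\eps}$, in total variation, of that of $N$ independent uniform directions. Without symmetry, both claims hold with $d^{1/2-\eps}$ in place of $d^{1-\eps}$.
\end{Corollary}

This follows from the triangle inequality, because the angles in a rotation invariant sample are independent of the lengths and have a fixed law.

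A second consequence is that the sample size in Theorem \ref{thm:men} is almost necessary even if the measure is known up to a rotation.

\begin{Corollary} \label{cor:balls}
Let $X$ be symmetric and as in part $(b)$ of Theorem \ref{thm:sharp}. Suppose that for every orthogonal map $U$, a procedure that receives $N\geq1$ independent copies of $UX$ estimates $\E|\inr{UX,v}|^p$ within a factor $1\pm\delta/10$, simultaneously for all $v$, with probability at least $9/10$. Then $N\geq c(\eps,p,\delta)d^{1-\eps}$ for every $\eps>0$.
\end{Corollary}

Throughout, $G$ is a standard gaussian vector, independent of everything else, $\gamma$ is its law and $\sigma$ is the uniform probability measure on the sphere. The norm $\|T\|$ of a tensor is its Hilbert--Schmidt norm, $T[\,\cdot\,]$ denotes contraction, and $\KL$ is relative entropy. In Sections \ref{sec:prelim}--\ref{sec:remove} we fix $0<\eps\leq1/10$ and set
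$$
N_*=\begin{cases} d & \text{if $X$ is symmetric},\\ \sqrt d & \text{otherwise},\end{cases}
\qquad M=\lfloor N_*d^{-\eps}\rfloor,\qquad s_1=d^{-42}.
$$
Constants $c,C$ may depend on $\eps$ and on fixed auxiliary parameters, such as a degree or the order of a moment. We assume that $d$ is large in terms of these. A quantity is \emph{negligible} if it is $O(d^{-K})$ for every $K$, uniformly in all the remaining data.

\vskip0.3cm
The proof of Theorem \ref{thm:main} has two components. Let $H(s,N)$ be the relative entropy between the two models after the directions of the points have been exposed to noise for time $s$. First, when $s$ is any fixed positive multiple of $\log d$, finitely many moments control $H(s,N)$, and it is small (Section \ref{sec:noisy}). Second, noise cannot destroy information quickly: up to error terms,
$$
-\partial_sH(s,N)\leq CN^2\big(H(s,N)-2H(s,N-1)+H(s,N-2)\big).
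$$
The reason is that the likelihood ratio of one angle, given all the others, is almost a polynomial of bounded degree (Section \ref{sec:angle}). Summation by parts in $N$ and Gr\"onwall's inequality then remove the noise (Section \ref{sec:remove}). Comparing derivatives in two different parameters is an idea familiar from percolation \cite{AG}.

\section{Preliminary estimates} \label{sec:prelim}
A random vector $V$ has \emph{Poincar\'e constant} at most $A$ if ${\rm Var}f(V)\leq A^2\E|\nabla f(V)|^2$ for smooth $f$. This property is stable under products, Lipschitz maps and changes of density that are bounded above and below. It implies that Lipschitz functions have exponential tails, and that $\|f-\E f\|_{L_p}\leq CpA\|\nabla f\|_{L_p}$ for $p\geq2$. We refer to \cite{BGL} for background on these inequalities and on the Ornstein--Uhlenbeck semigroup $(P_s)_{s\geq0}$.

We use the following known results.

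\begin{Theorem} \label{thm:known}
There are absolute constants $c,C$ such that every isotropic, log-concave $X$ in $\R^d$, with density $\varphi$, satisfies:
\begin{description}
\item{$(1)$} Its Poincar\'e constant is at most $C$.
\item{$(2)$} $\varphi\leq C^d$.
\item{$(3)$} $\int|\nabla\varphi|\leq Cd$, in the sense of functions of bounded variation.
\item{$(4)$} For $N\leq d$, the matrix with columns $X_1,\dots,X_N$ has operator norm at most $C\sqrt d$ with probability at least $1-e^{-c\sqrt d}$.
\item{$(5)$} For $v\geq2$, $X$ can be coupled with a vector $\hat X$ such that $\E|X-\hat X|^2\leq Cde^{-cv}$ and $\E F(\hat X)\leq\E F(\sqrt vG)$ for every convex $F$.
\end{description}
\end{Theorem}

Part $(1)$ is the recent solution of the Kannan--Lov\'asz--Simonovits conjecture; see \cite{BK}, and \cite[Section 2]{Br} for references to other proofs, including that of Bizeul, Klartag and Lehec. Part $(2)$ is the slicing theorem \cite{KL}, part $(3)$ is well known\footnote{By approximation, let $\varphi=e^{-V}$ be smooth and positive. By convexity, $\inr{\nabla V(x),y}$ is at most the sum of the nonnegative quantities $V(y)-\min V$ and $\inr{\nabla V(x),x}-V(x)+V(0)$. Integrate its positive part in $x$ and $y$, and use $\E\inr{w,X}_+\geq c|w|$, $\E\inr{\nabla V(X),X}=d$ and $V(0)\leq\E V(X)\leq\min V+d$.}, part $(4)$ is from \cite{ALPT}, and part $(5)$ is \cite[Corollary 1.3]{Br} with a single summand.

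\subsection{Consequences of a Poincar\'e inequality}
The first lemma is a version of the construction of Stein kernels in \cite{CFP}, iterated as in \cite{Fa}.

\begin{Lemma} \label{lem:expand}
Let $V$ have Poincar\'e constant at most $A$ and cumulant tensors $\kappa_j$. There are linear maps ${\cal R}_j$ of norm at most $A^j$, from $j$-tensor valued functions in $L_2(V)$ to scalar ones, such that for every $D\geq1$ and every smooth $f$ with bounded derivatives,
\begin{equation} \label{eq:expand}
f=\sum_{j<D}{\cal R}_j(\E\nabla^jf)+{\cal R}_D\nabla^Df.
\end{equation}
Moreover, there is a $(D+1)$-tensor valued function $\tau_D$ of $V$, not depending on $f$, for which
\begin{equation} \label{eq:stein}
\E Vf(V)=\sum_{j<D}\frac1{j!}\kappa_{j+1}[\E\nabla^jf]+\E\,\tau_D[\nabla^Df],
\end{equation}
$\E\|\tau_D\|^2\leq A^{2D}\E|V|^2$, and $\|\kappa_{j+1}\|^2\leq (j!)^2A^{2j}\E|V|^2$.
\end{Lemma}

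\begin{proof}
The map $\nabla f\mapsto f-\E f$ is well defined and has norm at most $A$. Extend it to all vector fields in $L_2(V)$ by continuity and orthogonal projection, and call it ${\cal R}_1$. Applying $f=\E f+{\cal R}_1\nabla f$ to the entries of $\nabla f,\nabla^2f,\dots$ gives \eqref{eq:expand}.

Put $\tau_j={\cal R}_j^*V$, coordinate by coordinate, and let $c_j$ be $\E\tau_j$ symmetrized in its last $j$ indices. Multiplying \eqref{eq:expand} by $V$ and integrating gives \eqref{eq:stein} with $c_j$ in place of $\kappa_{j+1}/j!$. For $f=e^{i\inr{\xi,\cdot}}$ it reads $\E Vf/\E f=\sum_{j<D}c_j[(i\xi)^{\otimes j}]+O(|\xi|^D)$ as $\xi\to0$. Hence $c_j=\kappa_{j+1}/j!$, and the bounds follow.
\end{proof}

\begin{Definition}
A random vector $V$ in a Euclidean space of dimension $m\in[d/2,d]$ is \emph{tame} if its Poincar\'e constant, $|\E V|$ and $\|\E V\otimes V-I\|$ are at most $C$. A \emph{tame version} of a random vector is a tame vector that coincides with it outside an event of negligible probability.
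\end{Definition}

If $V$ is tame, so are $\rho V+\sqrt{1-\rho^2}G$, $0\leq\rho\leq1$, and the projections of $V$ on subspaces of dimension at least $d/2$. Also, $\E|V|^2=m+O(\sqrt m)$, so $|V|-\sqrt m$ has bounded mean and exponential tails.

\begin{Lemma} \label{lem:normalize}
Let $V$ be tame, and let $R$ be either $\sqrt m$ or the length of an independent standard gaussian vector in $\R^m$. Then $RV/|V|$ has a tame version of length at most $2\sqrt m$, which is symmetric if $V$ is.
\end{Lemma}

\begin{proof}
Take $\lambda V$, where $\lambda=\min\{R,2\sqrt m\}/\max\{|V|,\sqrt m/2\}$. It is a $C$-Lipschitz function of $(V,R)$, and it equals $RV/|V|$ with probability at least $1-Ce^{-c\sqrt m}$. We have $0\leq\lambda\leq4$ and $\|\lambda-1\|_{L_2}\leq C/\sqrt m$. For a unit vector $v$ and a matrix $B$, tameness gives $\|\inr{V,v}\|_{L_2}\leq C$ and $\|\inr{BV,V}\|_{L_2}\leq C\sqrt m\|B\|$. Thus $|\E(\lambda-1)\inr{V,v}|\leq C$ and $|\E(\lambda^2-1)\inr{BV,V}|\leq C\|B\|$.
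\end{proof}

\begin{Lemma} \label{lem:poly}
If $V$ is tame, $T$ is a symmetric $k$-tensor and $p\geq2$, then
$$
\|T[V^{\otimes k}]\|_{L_p}\leq C(k,p)\,d^{\lfloor k/b\rfloor/2}\|T\|
$$
with $b=2$. One may take $b=3$ if $T$ is traceless, and $b=4$ if, in addition, $V$ is symmetric.
\end{Lemma}

\begin{proof}
Write $\E V^{\otimes k}$ as a sum, over partitions, of tensor products of cumulants. We have $\|\kappa_1\|,\|\kappa_2-I\|\leq C$, and $\|\kappa_j\|\leq C\sqrt d$ by Lemma \ref{lem:expand}. When $T$ is traceless, $\kappa_2$ may be replaced by $\kappa_2-I$; when $V$ is symmetric, $\kappa_3=0$. So only blocks of size at least $b$ contribute a factor $\sqrt d$, and the bound holds for $|\E T[V^{\otimes k}]|$.

Each partial derivative of $P(x)=T[x^{\otimes k}]$ is given by a $(k-1)$-tensor, which is traceless if $T$ is. The squared norms of these tensors sum to $k^2\|T\|^2$. Since $\|P-\E P\|_{L_p}^2\leq C\sum_i\|\partial_iP\|_{L_p}^2$, the claim follows by induction on $k$.
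\end{proof}

The same bounds hold for a vector of length $\sqrt m$ with a tame version as in Lemma \ref{lem:normalize}, since the moments of the two vectors differ negligibly.

Finally, we need a continuity property of entropy. If $h,h'$ are densities with respect to a probability measure, $h\leq e^B$ and $\int|h-h'|\leq\eta$, then
\begin{equation} \label{eq:cont}
\int h\log h\leq\int h'\log h'+B\eta+2\sqrt\eta.
\end{equation}
Indeed, let $\Phi(x)=x\log x-x+1$. Truncating $h'$ at $e^B$ decreases both $\Phi(h')$ and $|h-h'|$. On $(0,e^B]$ we have $|\Phi'(x)|\leq B+x^{-1/2}$, and so $|\Phi(x)-\Phi(y)|\leq B|x-y|+2\sqrt{|x-y|}$.

\subsection{Marked directions}
Replace $X$ by $X$ conditioned on $|X|\leq2\sqrt d$. This changes it on an event of negligible probability, so the original vector is a tame version of the new one. The new vector is log-concave with covariance between $I/2$ and $2I$, so parts $(2)$ and $(3)$ of Theorem \ref{thm:known} still hold for its density $\varphi$.

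Let $\theta=X/|X|$, let $R$ be the length of an independent standard gaussian vector in $\R^d$, and put
$$
Y(s)=e^{-s}R\theta+\sqrt{1-e^{-2s}}\,G,\qquad \theta(s)=Y(s)/|Y(s)|.
$$
Extend functions on the sphere to be constant on rays, and define
$$
K_{s,R}h(\omega)=P_sh(R\omega),\qquad K_sh=\E_RK_{s,R}h\qquad(\omega\in S^{d-1}).
$$
If $\theta$ has density $f$ with respect to $\sigma$, then $Y(s)$ has density $P_sf$ with respect to $\gamma$, and $\theta(s)$ has density $K_sf$.

The operator $K_s$ has a smooth positive kernel $k_s(\inr{\omega,\omega'})$, and
\begin{equation} \label{eq:loglip}
0\leq(\log k_s)'\leq d/s.
\end{equation}
To see this, let $\rho=e^{-s}$. Then $k_s(z)$ is proportional to $\iint_{\R_+^2}(xy)^{d-1}e^{-Q/2}dxdy$, where $Q=(x^2+y^2-2\rho zxy)/(1-\rho^2)$. By homogeneity, the mean of $Q$ under this weight is $2d$. Also, $(\log k_s)'$ is the mean of $\rho xy/(1-\rho^2)$, which is at most $\rho Q/(2-2\rho)\leq Q/(2s)$.

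The length of $X$ will be kept as a mark that the noise does not affect. We first discard a few of its values.

\begin{Lemma} \label{lem:mark}
There is a random variable $r$ with values in $\R_+\cup\{*\}$ such that $\PP(r\neq|X|)\leq Cd^{-20}$, and the conditional densities $f_r$ of $\theta$ given $r$ satisfy
$$
f_r\leq d^{44}f\leq C^d\qquad\text{and}\qquad\E\|K_{s_1}f_r-f_r\|_{L_1(\sigma)}\leq Cd^{-20}.
$$
If $X$ is symmetric, each $f_r$ is even.
\end{Lemma}

\begin{proof}
The density of $(\theta,|X|)$ with respect to $\sigma\otimes dx$ is $p(\omega,x)=|S^{d-1}|x^{d-1}\varphi(x\omega)$, $x\leq2\sqrt d$. It is at most $C^d$, and hence so is $f$. Since $\varphi\leq C^d$ implies $\E|X|^{-1}\leq C$,
$$
\E\frac{p(\theta,|X|)}{f(\theta)}\leq\int\sup_xp(\omega,x)\,d\sigma\leq\int|\nabla\varphi|+(d-1)\E|X|^{-1}\leq Cd.
$$
Let $p_1$ be the density of $|X|$. The event
$$
{\cal E}=\{p(\theta,|X|)\leq d^{22}f(\theta),\ \ p_1(|X|)\geq d^{-21}\}
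$$
therefore has probability at least $1-Cd^{-20}$. Set $r=|X|$ if ${\cal E}$ occurs, $\PP({\cal E}\mid|X|)\geq1/2$, and an independent event of probability $1-d^{-20}$ occurs. Otherwise set $r=*$. Then $\PP(r=*)\leq Cd^{-20}$, $f_*\leq d^{20}f$, and $f_r\leq2d^{43}f$ for $r\neq*$. The construction respects symmetry.

For the last estimate we use $\|P_sh-h\|_{L_1(\gamma)}\leq C\sqrt s\|\nabla h\|_{L_1(\gamma)}$ (see \cite{Led}). Apply it to $h=p(\cdot,x)$ and integrate in $x$. The laws of $(\theta(s),|X|)$ and $(\theta,|X|)$ are then at distance at most
$$
C\sqrt s\,\E R^{-1}\int|y||\nabla\varphi(y)|\,dy\leq Cd\sqrt s.
$$
Replacing $|X|$ by $r$ adds at most $Cd^{-20}$.
\end{proof}

\begin{framed}
Let $(Y_i(s),\theta_i(s),r_i)$ be independent copies of $(Y(s),\theta(s),r)$, and let $U$ be independent and Haar distributed on $SO(d)$. Given the marks $r_1,\dots,r_N$, the density of $(U\theta_i(s))_{i\leq N}$ with respect to $\sigma^{\otimes N}$ is
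$$
L_s(\omega_1,\dots,\omega_N)=\E_U\prod_{i\leq N}(K_sf_{r_i})(U\omega_i).
$$
Set $H(s,N)=\E\int L_s\log L_s\,d\sigma^{\otimes N}$, where the expectation is over the marks.
\end{framed}

Thus $H(s,N)$ is the relative entropy of the variables $Z_i=(U\theta_i(s),r_i)$, $i\leq N$, with respect to the product of their marginals. It is nondecreasing in $N$, vanishes for $N\leq1$, and is at most $CNd$. By the chain rule,
\begin{equation} \label{eq:J}
J(s,N):=H(s,N)-2H(s,N-1)+H(s,N-2)=I(Z_1;Z_2\mid Z_3,\dots,Z_N),
\end{equation}
the conditional mutual information. Lemma \ref{lem:mark} and \eqref{eq:cont} show that for $N\leq d$,
\begin{equation} \label{eq:layer}
H(0,N)\leq H(s_1,N)+Cd^{-9}.
\end{equation}
By Lemma \ref{lem:normalize}, $Y(s)$ has a tame version. Part $(4)$ of Theorem \ref{thm:known}, applied to $X$ and to $G$, shows that for each $s$ and $N\leq d$, outside an event of negligible probability,
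\begin{equation} \label{eq:op}
\|(Y_i(s))_{i\leq N}\|_{\rm op}\leq C\sqrt d\qquad\text{and}\qquad\|(\theta_i(s))_{i\leq N}\|_{\rm op}\leq C.
\end{equation}

\section{A very noisy sample} \label{sec:noisy}
This section establishes the first component of the proof.

\begin{Theorem} \label{thm:noisy}
For every $0<\delta\leq1$ and $N\leq M$,
$$
H(\delta\log d,N)\leq C(\delta,\eps)\,d^{\eps}N^2/N_*^2.
$$
\end{Theorem}

Say that a random vector $V$ is \emph{$(D,\alpha)$-gaussian} if $|\E P(V)-\E P(G)|\leq\alpha\|P(G)\|_{L_2}$ for all polynomials $P$ of degree at most $D$. This is a bound on the low degree likelihood ratio, and Lemma \ref{lem:low} follows the usual second moment computation for it; see \cite{KWB}. Such a bound does not control entropy in general, but it does after adding enough noise to a vector that satisfies a Poincar\'e inequality.

\begin{Lemma} \label{lem:KL}
Let $V\in\R^m$ be $(D,\alpha)$-gaussian, with $D\geq2$, $\alpha\leq1$ and Poincar\'e constant at most $A$. For $0\leq\rho\leq1/2$, the vector $Y=\rho V+\sqrt{1-\rho^2}G$ satisfies
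$$
\KL(Y\|\gamma)\leq C(A,D)(\alpha^2+m\rho^{2D}).
$$
\end{Lemma}

\begin{proof}
The Taylor coefficients of $e^{-|\xi|^2/2}\E e^{\inr{\xi,V}}$ are expectations of Hermite polynomials, so those of orders $1,\dots,D$ have norm at most $\alpha$. Taking logarithms, $\kappa_1,\kappa_2-I,\kappa_3,\dots,\kappa_D$ have norm at most $C\alpha$. In particular $\E|V|^2\leq Cm$.

Let $\Phi$ be a smooth, compactly supported vector field. Gaussian integration by parts gives
$$
\E\big(\inr{Y,\Phi(Y)}-{\rm div}\,\Phi(Y)\big)=\rho\E\inr{V,\Phi(Y)}-\rho^2\E\,{\rm div}\,\Phi(Y).
$$
Expand the first term on the right by \eqref{eq:stein}, applied to the coordinates of $v\mapsto\E_G\Phi(\rho v+\sqrt{1-\rho^2}G)$. The second term replaces $\kappa_2$ by $\kappa_2-I$. By Bessel's inequality for Hermite polynomials,
$$
\|\E_G\nabla^j\Phi(Y)\|^2\leq j!(1-\rho^2)^{-j}\E_G|\Phi(Y)|^2.
$$
The expression is therefore at most $C(\alpha+\sqrt m\rho^D)\|\Phi(Y)\|_{L_2}$. By duality, the Fisher information of $Y$ relative to $\gamma$ is at most $C(\alpha^2+m\rho^{2D})$. The gaussian logarithmic Sobolev inequality completes the proof.
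\end{proof}

\begin{Lemma} \label{lem:low}
For $s\geq0$ and $N\leq M$, conditionally on any values of the marks, $(UY_i(s))_{i\leq N}$ is $(D,\alpha)$-gaussian with $\alpha=C(D)d^{\eps/2}N/N_*$.
\end{Lemma}

\begin{proof}
Since $P_s$ preserves degrees and contracts $L_2(\gamma)$, we may take $s=0$. Let ${\cal H}_k$ be the space of spherical harmonics of degree $k\leq D$, whose dimension is at least $cd^k$, and let $f_r^{(k)}$ be the projection of $f_r$ on it. Each $h\in{\cal H}_k$ has the form $T[(\sqrt d\,\omega)^{\otimes k}]$, where $T$ is symmetric and traceless and $\|T\|\leq C\|h\|_{L_2(\sigma)}$. By H\"older's inequality and Lemmas \ref{lem:poly} and \ref{lem:mark},
$$
\left|\int hf_r\,d\sigma\right|\leq d^{44/p}\|h(\theta)\|_{L_p}\leq Cd^{44/p+\lfloor k/b\rfloor/2}\|h\|_{L_2(\sigma)},
$$
with $b=4$ in the symmetric case and $b=3$ otherwise. Taking $p=176/\eps$ gives $\|f_r^{(k)}\|_{L_2}^2\leq Cd^{\eps/2+\lfloor k/b\rfloor}$.

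Put $z_{r,k}(U)=\int f_r^{(k)}(\omega)f_r^{(k)}(U\omega)\,d\sigma$, so that $z_{r,0}=1$. For $k\geq1$, Schur's orthogonality relations give $\E_Uz_{r,k}=0$ and
$$
\|z_{r,k}\|_{L_2}=\frac{\|f_r^{(k)}\|_{L_2}^2}{\sqrt{\dim{\cal H}_k}}\leq Cd^{\eps/2+\lfloor k/b\rfloor-k/2}.
$$
We have $\lfloor k/3\rfloor-k/2\leq-1/2$ for all $k\geq1$. In the symmetric case only even $k$ occur, and then $\lfloor k/4\rfloor-k/2\leq-1$. Hence $\|z_{r,k}\|_{L_2}\leq Cd^{\eps/2}/N_*$.

The function $z_{r,k}$ is an eigenfunction of the Laplacian on $SO(d)$, with eigenvalue $O(kd)$ for the Hilbert--Schmidt metric. The logarithmic Sobolev constant of $SO(d)$ is $O(1/d)$; see \cite{Mec}. By hypercontractivity, the same bound therefore holds for $\|z_{r,k}\|_{L_D}$.

The density of $(UY_i(0))_{i\leq N}$ with respect to $\gamma$ is $L_0$, extended to be constant on rays in each variable. Averaging a polynomial of degree at most $D$ over the $N$ radii leaves a combination of products of spherical harmonics of total degree at most $D$. Thus the optimal $\alpha^2$ is at most the squared norm of the corresponding projection of $L_0-1$, which is
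$$
\sum_{1\leq k_1+\dots+k_N\leq D}\E_U\prod_{i\leq N}z_{r_i,k_i}(U)\leq C\sum_{j=2}^D\left(\frac{Nd^{\eps/2}}{N_*}\right)^j\leq C\frac{d^\eps N^2}{N_*^2}.
$$
Here $j$ counts the nonzero $k_i$. The terms with $j=1$ vanish, and the others are bounded by H\"older's inequality.
\end{proof}

Conditioning on a mark may destroy the Poincar\'e inequality. The noise restores it.

\begin{Lemma} \label{lem:restore}
Let $s=(\delta/2)\log d$. For every value of $r$, the law of $Y(s)$ given $r$ is within negligible total variation distance of a law with Poincar\'e constant at most $C$.
\end{Lemma}

\begin{proof}
Let $h=f_r(\theta)/f(\theta)\leq d^{44}$. The density of the conditional law of $Y(s)$ with respect to the unconditional one is $k(y)=\E(h\mid Y(s)=y)$. Let $S$ be either $\{k>3/2\}$ or $\{k<1/2\}$. We claim that $\eta=\PP(Y(s)\in S)$ is negligible.

Suppose that $\eta\geq d^{-K}$. Put $\rho=d^{-\delta/2}$ and $g(x)=\PP(\rho x+\sqrt{1-\rho^2}G\in S)$. Since $|\E G1_A|\leq\PP(A)\sqrt{2\log(1/\PP(A))}$ for any event $A$, we have $|\nabla g|\leq C\rho g\sqrt{\log(1/g)}$. Hence $\log(g+\eta/d)$ is $C\rho\sqrt{\log d}$-Lipschitz.

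The vector $R\theta$ has a tame version and $\E g(R\theta)=\eta$. By concentration, $0.9\eta\leq g(R\theta)\leq1.1\eta$ outside an event of negligible probability. Since $\E h=1$ and $h\leq d^{44}$,
$$
\E\,k(Y(s))1_S(Y(s))=\E\,hg(R\theta)\in[0.8\eta,1.2\eta]
$$
for large $d$, contradicting the definition of $S$.

It follows that truncating $k$ to $[1/2,3/2]$ has a negligible effect. Reweight the law of a tame version of $Y(s)$ by the truncated function and normalize. The resulting law has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noisy}]
Let $s=(\delta/2)\log d$. Outside a set of marks of negligible probability, the conditional probability that \eqref{eq:op} fails is negligible. The exceptional marks contribute negligibly to $H$, because $L_{2s}\leq C^{Nd}$. Fix any other marks, and let $V=(UY_i(s))_{i\leq N}$.

Replace the vectors $Y_i(s)$ by independent vectors from Lemma \ref{lem:restore}. Project the resulting matrix, in the Hilbert--Schmidt metric, on the operator norm ball of radius $C\sqrt d$, and then apply $U$. This gives a vector $V'\in\R^{dN}$ that can be coupled to agree with $V$ outside an event of negligible probability. It is a $1$-Lipschitz function of the independent vectors and a $C\sqrt d$-Lipschitz function of $U$. Since $SO(d)$ has spectral gap at least $cd$, the Poincar\'e constant of $V'$ is at most $C$.

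Choose $D=\lceil12/\delta\rceil$. The moments of $|V|$ and $|V'|$ are bounded by powers of $d$, so Lemma \ref{lem:low} holds for $V'$ as well. By Lemma \ref{lem:KL} with $\rho=e^{-s}$,
$$
\KL(\rho V'+\sqrt{1-\rho^2}G\,\|\,\gamma)\leq Cd^\eps N^2/N_*^2+Cd^{-10}.
$$
The vector $\rho V+\sqrt{1-\rho^2}G$ has the law of $(UY_i(2s))_{i\leq N}$, whose density with respect to $\gamma$ is at most $C^{Nd}$. By \eqref{eq:cont} it satisfies the same estimate. Passing to directions can only decrease relative entropy.
\end{proof}

\section{The distribution of a single angle} \label{sec:angle}
Let $\nabla_1$ be the spherical gradient in the first variable, and set
$$
{\cal I}(s,N)=\E\int\frac{|\nabla_1L_s|^2}{L_s}\,d\sigma^{\otimes N}.
$$
The second component of the proof is the following bound. It is essential that the constant in it does not grow with $d$.

\begin{Theorem} \label{thm:fisher}
For $s_1\leq s\leq\log d$ and $2\leq N\leq M$,
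$$
{\cal I}(s,N)/d\leq C(\eps)NJ(s,N)+d^{-15}.
$$
\end{Theorem}

Write $\theta_i$ for $\theta_i(s)$. Condition on $\theta_3,\dots,\theta_N$, and let $E$ be their span. Put $n=N-2\leq d^{1-\eps}$, $F=E^\perp$ and $m=d-n$. For $i=1,2$ write
$$
\theta_i=a_i+\sqrt{1-|a_i|^2}\,u_i,\qquad a_i\in E,\quad u_i\in F,\quad|u_i|=1.
$$
Under $\sigma$ the two components would be independent, with $u_i$ uniform and the density of $a_i$ proportional to $(1-|a|^2)^{(m-2)/2}$. Since $Y(s)$ has a tame version, $\PP(|a_i|>1/2)$ is negligible. By Lemma \ref{lem:normalize}, $\sqrt mu_i$ has a tame version.

We study $g=\sqrt m\inr{u_1,u_2}$. Let $\pi$ be the conditional law of $u_1$ given $(a_1,r_1)$, let $W=\sqrt mu_2$, and put
$$
\phi(t)=\int e^{it\inr{u,W}}d\pi(u).
$$
This is the characteristic function of $g$ given $a_1,\theta_2,\dots,\theta_N$ and the marks. Note that $W$ is independent of $\pi$. The next three lemmas hold uniformly in $E$.

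\begin{Lemma} \label{lem:overlap}
If $u,u'$ are conditionally independent with law $\pi$, then $\PP(|\inr{u,u'}|>d^{-\eps/4})$ is negligible.
\end{Lemma}

\begin{proof}
By \eqref{eq:loglip}, the logarithm of the Lebesgue density of $a_1$ given $(u_1,r_1)$ is $d^{44}$-Lipschitz on $\{|a|\leq3/4\}$. Integrating over a ball of radius $d^{-44}$ shows that this density is at most $ed^{45n}$ on $\{|a|\leq1/2\}$. Outside an event of negligible probability, $|a_1|\leq1/2$ and the density of $a_1$ given $r_1$, evaluated at $a_1$, is at least $e^{-\log^2d}$. Let $\nu$ be the law of $u_1$. By Bayes' rule and Lemma \ref{lem:mark}, outside that event,
$$
\pi\leq B\nu,\qquad B=\exp(Cd^{1-\eps}\log d).
$$

Apply part $(5)$ of Theorem \ref{thm:known} with $v=\log^2d$. There is an event $\Omega$, whose complement has negligible probability, on which $|X_1-\hat X_1|\leq1$, $R_1\leq4|X_1|$ and $|P_FY_1(s)|\geq\sqrt d/2$. On $\Omega$, for every unit vector $w\in F$,
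$$
|\inr{u_1,w}|\leq Cd^{-1/2}\big(1+|\langle\hat X_1,w\rangle|+|\inr{G_1,w}|\big).
$$
Convex domination bounds the Laplace transform of $\hat X_1$. Hence the measure $\nu'=\PP(\Omega,\ u_1\in\cdot\,)$ satisfies
$$
\nu'\{|\inr{\cdot,w}|>d^{-\eps/4}\}\leq\beta:=4\exp(-cd^{1-\eps/2}/\log^2d).
$$
Let $h=d\nu'/d\nu\leq1$. Then
$$
\PP(|\inr{u,u'}|>d^{-\eps/4})\leq\E(1-h(u'))+\PP(\pi\not\leq B\nu)+B\beta.
$$
The first term is $\PP(\Omega^c)$, and all three are negligible.
\end{proof}

High frequencies are handled by the sharp Hausdorff--Young inequality, which is used in a similar way for densities of independent sums in \cite{BC}.

\begin{Lemma} \label{lem:high}
The integral $\int_{|t|>\log d}(1+t^2)\|\phi(t)\|_{L_2}dt$ is negligible.
\end{Lemma}

\begin{proof}
Let $b^m$ be the supremum of the density of $\pi$ with respect to the uniform measure on the sphere of $F$. We have $K_sf_{r_1}\leq C^d$, and the marginal density of $a_1$ relative to its law under $\sigma$ is smaller than $x$ with probability at most $x$. Therefore
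\begin{equation} \label{eq:b}
\PP(b>Cy)\leq y^{-m}\qquad(y\geq1).
\end{equation}
Similarly, the density of $u_2$ is at most $C^m$.

Fix $\pi$. Using independent copies, put $\xi=\sqrt m(u^1-u^2+u^3-u^4)$ with $u^j\sim\pi$, and $\zeta=W^1-W^2+W^3-W^4$. The sum of two independent uniform points on $\sqrt mS^{m-1}$ has density $c_m|x|^{-1}(1-|x|^2/4m)_+^{(m-3)/2}$ with $c_m\leq C^m$. Its $L_2$ norm is at most $C^m$, so the sum of four such points has density at most $C^m$. Thus $\xi$ and $\zeta$ have Lebesgue densities bounded by $(Cb^4)^m$ and $C^m$.

Beckner's inequality \cite{Bec} implies that for a probability density $h$ on $\R^m$, its characteristic function $\hat h$ and $q\geq2$,
$$
\int|\hat h|^q\leq(2\pi)^m(e/q)^{m/2}\|h\|_{q/(q-1)}^q\leq(2\pi)^m(e/q)^{m/2}\|h\|_\infty.
$$
Let $A=\E_W|\phi(t)|^2$ and $\tau=t/\sqrt m$. Two applications of Jensen's inequality give $A^2\leq\E e^{i\tau\inr{\xi,W}}$ and $A^8\leq\E e^{i\tau\inr{\xi,\zeta}}$. By a third,
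$$
A^{8q}\leq\E_\xi\big|\E_\zeta e^{i\tau\inr{\xi,\zeta}}\big|^q\leq\left(\frac{C_0b^8}{q\tau^2}\right)^{m/2}.
$$
Set $x=\tau^2/(eC_0b^8)$ and $q=\max\{2,1/x\}$. We obtain
$$
\E_W|\phi(t)|^2\leq\left(1+\frac{t^2}{eC_0mb^8}\right)^{-m/32}.
$$
For $|t|\leq d$, use \eqref{eq:b} with $y=2$ to get $\E|\phi(t)|^2\leq e^{-ct^2}+2e^{-cd}$. For $|t|>d$, use it with $y=|t|^{1/16}$ to get $\E|\phi(t)|^2\leq|t|^{-cd}$.
\end{proof}

\begin{Lemma} \label{lem:edge}
For every $K$ there is a random polynomial $Q$ of degree at most $C(K,\eps)$ such that
$$
\|\phi(t)-e^{-t^2/2}Q(t)\|_{L_2}\leq d^{-K}\qquad\text{for } |t|\leq\log d.
$$
\end{Lemma}

\begin{proof}
Since $|\phi|\leq1$, we may replace $W$ by its tame version. Let $\kappa_j,\tau_D,{\cal R}_j$ be given by Lemma \ref{lem:expand} for $W$, where $D$ will be chosen at the end.

For a unit vector $u\in F$ put $\psi_u(t)=\E e^{it\inr{u,W}}$. By \eqref{eq:stein},
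$$
|\psi_u'(t)-(P_u'(t)-t)\psi_u(t)|\leq|t|^D\eta(u),
$$
where
$$
P_u(t)=\frac{t^2}2+\sum_{j=1}^D\frac{(it)^j}{j!}\kappa_j[u^{\otimes j}],\qquad\eta(u)=\|\tau_D[u^{\otimes(D+1)}]\|_{L_2(W)}.
$$
Lemma \ref{lem:poly}, applied to $\sqrt mu_1$, gives $\|T[u_1^{\otimes j}]\|_{L_p}\leq Cd^{-j/4}\|T\|$ for every $j$-tensor $T$. Therefore $\|\eta(u_1)\|_{L_2}\leq Cd^{1/2-D/4}$, and the coefficients of $P_{u_1}$ have $L_p$ norm at most $C(p)d^{-1/4}$ for every $p$. So outside a set of $u$ of negligible probability, $|P_u(t)|\leq d^{-1/6}$ on $|t|\leq\log d$.

For such $u$, integrating the differential inequality gives
$$
|\psi_u(t)-e^{-t^2/2+P_u(t)}|\leq C|t|^{D+1}\eta(u).
$$
Put $Q_u=\sum_{l<D}P_u^l/l!$ for these $u$, and $Q_u=0$ for the others. Then
\begin{equation} \label{eq:psi}
\|\psi_{u_1}(t)-e^{-t^2/2}Q_{u_1}(t)\|_{L_2}\leq d^{1-D/6}\qquad(|t|\leq\log d).
\end{equation}

Next fix $\pi$, and apply \eqref{eq:expand} to $h(w)=\int e^{it\inr{u,w}}d\pi(u)$. We have
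$$
\E_W\nabla^jh=(it)^j\int u^{\otimes j}\psi_u(t)\,d\pi,\qquad\|\nabla^Dh\|^2\leq t^{2D}\iint|\inr{u,u'}|^Dd\pi d\pi.
$$
Define
$$
Q(t)=\sum_{j<D}(it)^j\,{\cal R}_j\Big(\int u^{\otimes j}Q_u(t)\,d\pi\Big)(W),
$$
a polynomial in $t$ of degree at most $D^2$. Averaging over $\pi$ and using \eqref{eq:psi} and Lemma \ref{lem:overlap},
$$
\|\phi(t)-e^{-t^2/2}Q(t)\|_{L_2}\leq(C\log d)^D\big(d^{1-D/6}+2d^{-\eps D/8}\big).
$$
This is at most $d^{-K}$ for a suitable $D=D(K,\eps)$.
\end{proof}

The last ingredient is that for a likelihood ratio that is almost a polynomial, entropy controls Fisher information. Let $q(x)=c_m'(1-x^2/m)_+^{(m-3)/2}$ be the density that $g$ would have if $u_1$ were uniform. Set $T=20\sqrt{\log d}$ and $I=[-T-1,T+1]$.

\begin{Lemma} \label{lem:reverse}
Let $p=\ell q$ be a probability density, and suppose that $\ell$ is within $\eta$ in $C^2(I)$ of a polynomial $Q$ of degree at most $D$. Then
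$$
\int_{-T}^T\frac{(\ell')^2}\ell\,q\leq C(D)\big(\KL(p\|q)+\eta^2\big).
$$
\end{Lemma}

\begin{proof}
By Pinsker's inequality, $\alpha:=\int_{-1}^1|Q-1|\leq C\sqrt{\KL(p\|q)}+2\eta$. The coefficients of $Q-1$ are at most $C\alpha$. Hence for $|x|\leq T$, the functions $|\ell-1|$, $|\ell'|$ and $|\ell''|$ are bounded on $[x-1,x+1]$ by
$$
\beta=C\alpha(1+|x|)^D+\eta.
$$
If $\beta\leq1/2$, then $\ell'(x)^2/\ell(x)\leq2\beta^2$. Otherwise, take $h=-\ell'(x)/\beta$ in $0\leq\ell(x+h)\leq\ell(x)+h\ell'(x)+\beta h^2/2$ to get $\ell'(x)^2/\ell(x)\leq2\beta\leq4\beta^2$. It remains to integrate against $q$, whose moments are bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fisher}]
Let ${\cal O}$ be generated by the marks and by all the inner products $z_{ij}=\inr{\theta_i,\theta_j}$, $i<j$, other than $z_{12}$. Let $p=\ell q$ be the density of $g$ given ${\cal O}$.

We first observe that
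\begin{equation} \label{eq:edgeKL}
\E\,\KL(p\|q)\leq J(s,N).
\end{equation}
Both $g$ and ${\cal O}$ can be read from $(Z_i)_{i\leq N}$. Given $Z_3,\dots,Z_N$, the law of $Z_1$ is invariant under the rotations that fix their directions. So if $Z_1$ and $Z_2$ were conditionally independent, $g$ would have density $q$ and be independent of ${\cal O}$. Thus \eqref{eq:edgeKL} follows from \eqref{eq:J}, data processing and the chain rule.

The characteristic function of $p$ is $\E(\phi\mid{\cal O})$. Take $Q$ from Lemma \ref{lem:edge} with $K=250$. Since $|\phi|\leq1$, interpolation at finitely many points of $[-1,1]$ shows that the coefficients of $Q$ are bounded in $L_2$. Condition on ${\cal O}$, and use Lemma \ref{lem:high} and Fourier inversion. With $\gamma_1$ the standard gaussian density, we obtain a real polynomial $Q_1$ of bounded degree, whose coefficients are bounded in $L_2$, such that
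$$
\|p-Q_1\gamma_1\|_{C^2(\R)}\qquad\text{and}\qquad\Big|\int Q_1\gamma_1-1\Big|
$$
have $L_2$ norm at most $d^{-249}$. Integrating over $[-T,T]$ gives
\begin{equation} \label{eq:tail}
\PP(|g|>T)\leq d^{-150}.
\end{equation}

On $I$ we have $\|1/q\|_{C^2}\leq d^{201}$. Expanding $\log(1-x^2/m)$ and then the exponential shows that $\gamma_1/q$ is within $d^{-20}$ in $C^2(I)$ of a polynomial of bounded degree. Hence $\ell$ is within $\eta$ in $C^2(I)$ of a polynomial of degree at most $C(\eps)$, where $\E\eta^2\leq d^{-20}$. By Lemma \ref{lem:reverse} and \eqref{eq:edgeKL},
\begin{equation} \label{eq:one}
\E\big((\log\ell)'(g)\big)^21_{\{|g|\leq T\}}\leq C(J(s,N)+d^{-20}).
\end{equation}

The function $L_s$ is rotation invariant, so ${\cal I}(s,N)=\E|\nabla_1\log L_s|^2(\theta_1,\dots,\theta_N)$. At linearly independent points, $L_s$ is a smooth function of the $z_{ij}$, and
$$
\nabla_1\log L_s=\sum_{j\geq2}c_j(\theta_j-z_{1j}\theta_1),\qquad c_j=\frac{\partial\log L_s}{\partial z_{1j}}.
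$$
When ${\cal O}$ is fixed, $L_s$ is proportional to $\ell(g)$, and
$$
z_{12}=\inr{a_1,a_2}+\sqrt{(1-|a_1|^2)(1-|a_2|^2)}\,\frac g{\sqrt m}.
$$
Thus $c_2^2\leq2d((\log\ell)'(g))^2$ if $|a_1|,|a_2|\leq1/2$.

Consider the event on which \eqref{eq:op} holds, $|a_1|,|a_2|\leq1/2$, $|g|\leq T$, and the corresponding bounds hold for every pair $(1,j)$. On that event $|\nabla_1\log L_s|^2\leq C\sum_jc_j^2$. By \eqref{eq:tail} its complement has probability at most $d^{-140}$, and by \eqref{eq:loglip} we always have $|\nabla_1\log L_s|\leq d^{43}$. Exchangeability and \eqref{eq:one} now give
$$
{\cal I}(s,N)\leq CNd\,(J(s,N)+d^{-20})+d^{86-140},
$$
which proves the theorem.
\end{proof}

\section{Removing the noise} \label{sec:remove}
The operators $K_s$ do not form a semigroup, so $-\partial_sH$ is not exactly a Fisher information. The discrepancy is small because $R$ concentrates.

\begin{Lemma} \label{lem:diff}
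For $s_1\leq s\leq\log d$ and $2\leq N\leq M$,
$$
-\partial_sH(s,N)\leq CN^2J(s,N)+\frac{2N}{s\sqrt d}\big(H(0,N)-H(0,N-1)\big)+d^{-12}.
$$
\end{Lemma}

\begin{proof}
In polar coordinates, the Ornstein--Uhlenbeck generator is the sum of a radial part and $R^{-2}\Delta$, where $\Delta$ is the spherical Laplacian. The radial part has mean zero under the law of $R$, so $\partial_sK_sh=\E_RR^{-2}\Delta K_{s,R}h$.

Let $L_{s,R}$ be obtained from $L_0$ by applying $K_{s,R}$ in the first variable and $K_s$ in the others; thus $\E_RL_{s,R}=L_s$. By exchangeability and integration by parts,
$$
-\partial_sH(s,N)=N\,\E\,R^{-2}\int\inr{\nabla_1L_{s,R},\nabla_1\log L_s}d\sigma^{\otimes N}.
$$
Put ${\cal I}_R=\int|\nabla_1L_{s,R}|^2/L_{s,R}\,d\sigma^{\otimes N}$. Writing $R^{-2}=d^{-1}+(R^{-2}-d^{-1})$ and applying Young's inequality to the second part,
\begin{equation} \label{eq:young}
-\partial_sH(s,N)\leq\frac{2N}d{\cal I}(s,N)+N\,\E\,\frac{(R^2-d)^2}{dR^2}\cdot\frac{{\cal I}_R}{R^2}.
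\end{equation}

Gaussian Fisher information decreases along $P_s$, and its integral over time is the entropy. Hence $\int|\nabla P_sh|^2/P_sh\,d\gamma\leq{\rm Ent}_\gamma(h)/s$ for $h\geq0$. Apply this in the first variable and keep only the tangential part of the gradient. By convexity of entropy, the operators $K_s$ in the other variables can only decrease the average entropy in the first one. Therefore
$$
\E\,{\cal I}_R/R^2\leq\frac1s\big(H(0,N)-H(0,N-1)\big).
$$
When $|R^2-d|\leq d^{3/4}$, the factor in front of ${\cal I}_R/R^2$ in \eqref{eq:young} is at most $2/\sqrt d$.

For the remaining values of $R$, use the formula
$$
\nabla P_sh(x)=(e^{2s}-1)^{-1/2}\,\E\,G\,h(e^{-s}x+\sqrt{1-e^{-2s}}G).
$$
The Cauchy--Schwarz inequality and rotation invariance give ${\cal I}_R\leq dR^2/s$, so these values contribute a negligible amount. Theorem \ref{thm:fisher} bounds the first term in \eqref{eq:young}.
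\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\eps$ is arbitrary, it suffices to bound the distance for a sample of size $N_0$ by $Cd^{2\eps}N_0/N_*$. We may assume that $d$ is large and $2\leq N_0\leq N_*d^{-2\eps}$. Set
$$
w(x)=(1+x/N_0)^{-20/\eps},\qquad S(s)=\sum_{N=2}^Mw(N)H(s,N).
$$
The weight $w$ is decreasing, and $|(x^2w)''|+|(xw)'|\leq Cw$. Moreover, $w(M-1)\leq Cd^{-20}$, while $H(s,N)\leq Cd^2$. Summation by parts therefore gives
\begin{align*}
\sum_{N=2}^Mw(N)N^2J(s,N)&\leq CS(s)+Cd^{-16},\\
\sum_{N=2}^Mw(N)N\big(H(0,N)-H(0,N-1)\big)&\leq CS(0)+Cd^{-16}.
\end{align*}
By Lemma \ref{lem:diff}, there is $\Lambda=\Lambda(\eps)\geq1$ such that for $s_1\leq s\leq\log d$,
$$
-S'(s)\leq\Lambda S(s)+\frac C{s\sqrt d}\big(S(0)+d^{-10}\big)+d^{-10}.
$$

Only now do we choose the amount of noise: let $\delta=\eps/\Lambda$ and $s_0=\delta\log d$. Integrating the derivative of $e^{\Lambda s}S(s)$ over $[s_1,s_0]$ and using \eqref{eq:layer},
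$$
S(0)\leq S(s_1)+Cd^{-8}\leq d^\eps\left(S(s_0)+\frac{C\log d}{\sqrt d}S(0)\right)+Cd^{-8}.
$$
Since $\eps\leq1/10$, the term involving $S(0)$ on the right can be absorbed. By Theorem \ref{thm:noisy},
$$
S(s_0)\leq\frac{Cd^\eps}{N_*^2}\sum_NN^2w(N)\leq\frac{Cd^\eps N_0^3}{N_*^2}.
$$
On the other hand, $2N_0\leq M$ and $H(0,\cdot)$ is nondecreasing, so $S(0)\geq cN_0H(0,N_0)$. Hence
$$
H(0,N_0)\leq Cd^{2\eps}N_0^2/N_*^2.
$$

By Pinsker's inequality, $(U\theta_i,r_i)_{i\leq N_0}$ is within $Cd^\eps N_0/N_*$ in total variation of the sample in which the directions are uniform and independent of each other and of the marks. Restoring $|X_i|$ in place of $r_i$, and undoing the conditioning on $|X|\leq2\sqrt d$, changes each model by at most $CN_0d^{-20}$. The Gram matrix is a function of the lengths and the rotated directions, which completes the proof.
\end{proof}

\section{Optimality of the sample sizes}

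\begin{proof}[Proof of Theorem \ref{thm:sharp}]
$(a)$ Let $\theta=X/|X|$, and let $f^{(3)}$ be the projection of its density on ${\cal H}_3$. The polynomial
$$
P(x)=\sum_ax_a^3-\frac3{d+2}|x|^2\sum_ax_a
$$
is the harmonic part of $\sum_ax_a^3$, so its tensor has norm at most $\sqrt d$. The coordinates of $X$ have third moment $2$, which gives $\E P(X)\geq2d-6$. By Lemma \ref{lem:poly}, $\|P(\sqrt d\,\theta)\|_{L_2}\leq Cd$. Since $\|(|X|/\sqrt d)^3-1\|_{L_2}\leq C/\sqrt d$, it follows that $\E P(\sqrt d\,\theta)\geq d$ for large $d$. As $\|P(\sqrt d\,\cdot)\|_{L_2(\sigma)}\leq C\sqrt d$, we obtain
$$
cd\leq\|f^{(3)}\|_{L_2(\sigma)}^2\leq Cd,
$$
where the upper bound is again Lemma \ref{lem:poly}.

Let $k(\omega,\omega')$ be the kernel of the projection on ${\cal H}_3$, divided by $\sqrt{\dim{\cal H}_3}$, and put $Z=\sum_{i<j}k(\theta_i,\theta_j)$. This is a function of the Gram matrix. Under $X^\circ$ it has mean zero and variance $\binom N2$.

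Under $X$ we have $\E(k(\theta_1,\theta_2)\mid\theta_1)=f^{(3)}(\theta_1)/\sqrt{\dim{\cal H}_3}$. This variable has mean at least $c/\sqrt d$, and by Lemma \ref{lem:poly} its second moment is at most $C/d$. Also, $k$ is a cubic in $\sqrt d\inr{\theta_1,\theta_2}$ with bounded coefficients, so $\E k^2\leq C$. Thus $\E Z\geq cN^2/\sqrt d$ and ${\rm Var}Z\leq C(N^2+N^3/d)$. Chebyshev's inequality separates the two models when $N\geq C\sqrt d$.

$(b)$ The vector $X^\circ$ is isotropic and absolutely continuous. The moments of its marginals are spherical averages of those of $X$, so both vectors satisfy the assumptions of Theorem \ref{thm:men} with $A=Cp$. Apply that theorem with $\eta=\delta/10$. The ratio $\max_{|v|=1}\Psi(v)/\min_{|v|=1}\Psi(v)$ depends only on the Gram matrix. With probability at least $1-2e^{-cN}$, it exceeds $1+\delta/2$ under $X$ and is smaller than $1+\delta/2$ under $X^\circ$.
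\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:balls}]
Run the procedure on $N$ points. From a fixed countable dense subset of the sphere, select the first pair of directions whose estimates have ratio greater than $1+\delta/2$, or an arbitrary pair if there is none. When the sample comes from $UX$ and the procedure succeeds, such a pair exists, and its true $p$-th moments have ratio at least $1+\delta/5$. When the sample comes from $X^\circ$, the true ratio is $1$ for every pair.

By Chebyshev's inequality, $n_0=n_0(p,\delta)$ additional points distinguish these alternatives with error probability at most $1/10$. Taking $U$ to be Haar distributed, we conclude that $\TV(\Gamma_{N+n_0}(X),\Gamma_{N+n_0}(X^\circ))\geq1/2$. By Theorem \ref{thm:main}, $N+n_0\geq c(\eps)d^{1-\eps}$, and the claim follows.
\end{proof}

\section{Concluding Remarks}
Theorems \ref{thm:main} and \ref{thm:sharp} identify the exponents in Question \ref{qu:main}, but leave a factor $d^{o(1)}$. We expect the correct bounds to be $CN/\sqrt d$ in general and $CN/d$ for symmetric measures. The present argument does not give them: it needs a polynomial gap between $N$ and $d$ to bound the degree in Lemma \ref{lem:edge}, and it loses the factor $e^{\Lambda s_0}$ when the noise is removed.

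Symmetry is used only in Lemma \ref{lem:low}, where it removes the odd spherical harmonics and the third cumulant. Part $(a)$ of Theorem \ref{thm:sharp} shows that the third cumulant alone can lower the threshold from $d$ to $\sqrt d$.

\end{document}
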